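\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bone}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Bin}{Bin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{On the Typical Error of Spectral Bisection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spectral bisection splits a graph at the median of its Fiedler vector. It is known to fail on specially built graphs, and we ask how it performs on a typical one. We determine its error to leading order on the random graph $G(n,p)$ when $d=n\min\{p,1-p\}$ is at least a fixed positive power of $n$. For almost every graph, the method returns the neighborhood of the vertex of minimum degree, up to $o(n)$ vertices, and its error is asymptotically that of a random bisection. Throughout our range, its improvement on a random bisection is, with high probability, less than half of the optimal improvement. This fraction tends to zero if $d^j/n$ tends to zero or infinity for every integer $j$. If instead $d^r/n$ has a finite positive limit for an integer $r$, the fraction tends to an explicit constant, which is positive outside a discrete set of limits.
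\end{abstract}

\noindent\textbf{AMS Subject Classification:} 05C50, 05C80, 60B20

\section{Introduction and preliminaries}

The bisection problem asks for a division of the vertices of a graph into two equal halves with as few edges between them as possible. The problem is NP-hard, and a standard heuristic is to sort the vertices by their entries in the second Laplacian eigenvector and to cut the list in the middle \cite{Fiedler,PSL}. The \emph{error} of this spectral bisection is the number of edges it cuts in excess of the optimum. Urschel and Zikatanov \cite{UZ} showed that the largest error among graphs of order $n$ is of order $n^2$. Their examples are highly structured, which leads us to ask for the error on a typical graph of given order and density.

We answer this for the random graph $G(n,p)$, provided that the graph and its complement have expected degree at least a fixed power of $n$. On almost every graph (the case $p=1/2$), the error is about $0.19\,n^{3/2}$, asymptotically the same as if the bisection were chosen without looking at the graph. At every other fixed density, the spectral error is smaller than the error of such a blind choice by a constant factor. For $p=n^{-a}$, $0<a<1$, it is smaller by a constant factor if
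\[
a\in\{\tfrac12,\tfrac23,\tfrac34,\tfrac45,\ldots\},
\]
and for no other exponent. The precise result is Theorem~\ref{thm:main}.

We first fix notation. Let $G=(V,E)$ be a simple graph of order $n$, with adjacency matrix $A$ and Laplacian $L(G)=\diag(A\bone)-A$. Here $\bone$ is the all-ones vector. We write $\bone_S$ for the indicator of a set $S$, and $J=\bone\bone^T$. Norms are Euclidean or operator norms. A \emph{Fiedler vector} is an eigenvector $x\perp\bone$ for the second smallest eigenvalue of $L(G)$. A \emph{bisection} is a vector $s\in\{\pm1\}^V$ with $|\langle s,\bone\rangle|\le1$, and it cuts $\cut(s)=\frac14\langle L(G)s,s\rangle$ edges. It is a \emph{median cut} of $x$ if $x_i\ge x_j$ whenever $s_i=1$ and $s_j=-1$. A \emph{spectral bisection} is any median cut of a Fiedler vector, so ties may be broken arbitrarily.

From now on, each edge of $G$ is present independently with probability $p=p(n)$. We fix $0<\varepsilon<1$ and assume that
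\begin{equation}\label{eq:range}
d:=n\min\{p,1-p\}\ge n^{\varepsilon}.
\end{equation}
Put $\sigma=\sqrt{np(1-p)}$ and $\kappa=\sqrt{2\log n}$, and note that $d/2\le\sigma^2\le d$. We write \emph{whp} for ``with probability tending to one''. Limits of random quantities, including weak limits of empirical distributions, are in probability. The standard normal density and distribution function are $\phi$ and $\Phi$, with $\phi(\infty)=0$.

Let $W_{ij}=(A_{ij}-p)/\sigma$ for $i\ne j$, and $W_{ii}=0$. The off-diagonal entries have mean $0$, variance $1/n$ and modulus at most $1/\sigma$. By a theorem of Vu \cite{Vu}, $\|W\|\le 2+o(1)$ whp whenever $\sigma^2/\log^4n\to\infty$; we only use that $\|W\|\le3$ whp. For every bisection $s$,
\begin{equation}\label{eq:cut}
\cut(s)=\frac{|E|}{2}-\frac{n\sigma}{2}\,Q(s)+O(n),\qquad Q(s):=\frac{\langle Ws,s\rangle}{2n}.
\end{equation}
If $s$ is independent of $G$, then $Q(s)$ has mean zero and variance $O(1/n)$. Thus $Q$ measures the improvement on a random bisection. If $s,s'\in[-1,1]^V$ differ in $m$ coordinates, then
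\begin{equation}\label{eq:stable}
|Q(s)-Q(s')|\le 2\|W\|\sqrt{m/n}.
\end{equation}

Two constants enter the answer. The first is the Parisi constant
\begin{equation}\label{eq:parisi}
P_*=\lim_{n\to\infty}n^{-3/2}\,\E\max_{s\in\{\pm1\}^n}\sum_{i<j}g_{ij}s_is_j\approx0.763,
\end{equation}
where the $g_{ij}$ are independent standard normal variables. The limit exists by \cite{GT} and is determined by Parisi's formula \cite{Talagrand}.

The second depends on the density. For an integer $r\ge1$ and $\theta\in[0,\infty)$, we say that $p$ has \emph{type} $(r,\theta)$ if
\[
d^r/n\to\theta,\qquad d^{r+1}/n\to\infty.
\]
Under \eqref{eq:range}, every subsequence has a further subsequence with a type: arrange that each $d^j/n$ converges in $[0,\infty]$, and take the largest $j$ with a finite limit. Let $N$ be a random variable of mean $\theta$, Bernoulli if $r=1$ (in which case $\theta\le1/2$) and Poisson if $r\ge2$. Define an integer $k$, a number $\rho>0$ and $z\in(-\infty,\infty]$ by
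\begin{equation}\label{eq:median}
\Prob(N<k)<\tfrac12\le\Prob(N\le k),\qquad \rho=\Prob(N=k),\qquad \Prob(N<k)+\rho\,\Phi(z)=\tfrac12 .
\end{equation}
We set $\gamma(r,0)=0$ and, for $\theta>0$,
\begin{equation}\label{eq:gamma}
\gamma(r,\theta)=\frac{2\rho\,\phi(z)\,\E|N-k|}{\sqrt{\E(N-k)^2+(r-1)k}}.
\end{equation}
For example, a constant density $p$ has $r=1$ and $\theta=\min\{p,1-p\}$, and
\[
\gamma(1,\theta)=2(1-\theta)\sqrt{\theta}\;\phi\Big(\Phi^{-1}\Big(\frac1{2(1-\theta)}\Big)\Big).
\]
This is about $0.27$ at $\theta=1/4$, and it vanishes at $\theta=1/2$.

\section{Comparison: spectral, random and optimal bisection}

In this section we show that $Q$ tends to $\gamma(r,\theta)$ for a spectral bisection and to $P_*$ for an optimal one. Earlier work on the quality of spectral cuts has largely concerned structured graphs. Spielman and Teng gave guarantees for planar graphs of bounded degree \cite{ST}, bad examples were built by Guattery and Miller \cite{GM} and by Urschel and Zikatanov \cite{UZ}, and Deng, Ling and Strohmer proved that the Fiedler vector recovers a sufficiently strong planted partition \cite{DLS}. The role of $P_*$ in the optimal bisection of a random graph was predicted by Fu and Anderson \cite{FA}, and proved for large constant degree by Dembo, Montanari and Sen \cite{DMS}.

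Localized Laplacian eigenvectors are a recognized obstacle to partitioning \cite{LBB,KK}. For the Laplacian of $G(n,p)$, Rivier proved Poisson statistics and eigenvector localization at the edge of the spectrum \cite{Rivier}. Campbell, Luh and O'Rourke found the law of the extreme eigenvalues of dense random Laplacians, including their displacement from the extreme diagonal entries \cite{CLO1,CLO2}. Localization does not determine the median cut, however, since that cut depends on the order of the many entries that carry almost none of the norm. Our contribution is to find this order and the size of the resulting cut. We know of no earlier computation of either.

Lemmas~\ref{lem:degree}, \ref{lem:gap} and~\ref{lem:opt} are versions of known facts, proved here in the form we need. The idea of studying an eigenvector on the spheres around a vertex of extreme degree is also known; see Alt, Ducatez and Knowles \cite{ADK} for adjacency matrices.

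Define
\[
h_i=-\sum_jW_{ij}=\frac{(n-1)p-\deg(i)}{\sigma},\qquad
H=W+\diag(h)=\frac{npI-pJ-L(G)}{\sigma}.
\]
Then $H\bone=0$, and $L(G)=npI-\sigma H$ on $\bone^\perp$. If the largest eigenvalue of $H$ is positive, its eigenvectors are therefore exactly the Fiedler vectors. For $v\in V$, a superscript $(v)$ denotes deletion of row and column $v$. Let $w_v=(W_{iv})_{i\ne v}$ and
\[
H_v=H^{(v)}+\diag(w_v)=\frac{(n-1)pI-pJ-L(G-v)}{\sigma}.
\]
The matrix $H_v$ is independent of $w_v$, and $H_v\bone=0$. The second part of our first lemma lets us treat the vertex of minimum degree as a fixed vertex.

\begin{lemma}\label{lem:degree}
Let $u$ be a vertex of minimum degree.
\begin{enumerate}
\item[(a)] Whp, $\max_i|h_i|\le2\kappa$, $h_u=(1+o(1))\kappa$, and $h_i\le h_u-\kappa^{-3/2}$ for all $i\neq u$.
\item[(b)] Let $\mathcal E_v$, $v\in V$, be events such that $\Prob(\mathcal E_v\mid w_v)\to0$, uniformly over $v$ and over the values of $w_v$ with $|h_v|\le2\kappa$. Then $\Prob(\mathcal E_u)\to0$.
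\end{enumerate}
\end{lemma}

\begin{proof}
As $\kappa^3=o(\sigma)$, the de Moivre--Laplace theorem for moderate deviations \cite[Chapter~1]{Bollobas} gives
\begin{equation}\label{eq:tail}
\Prob(\pm h_i>t)=(1+o(1))(1-\Phi(t))\quad\text{uniformly for }0\le t\le3\kappa.
\end{equation}
The first claim follows by a union bound. Define $b_n\sim\kappa$ by $1-\Phi(b_n)=1/n$. For a fixed interval $I$ that is bounded below, let $X_I$ count the vertices with $\kappa(h_i-b_n)\in I$. Then $\E X_I\to\int_Ie^{-t}\,dt$. Two variables $h_i,h_j$ become independent when their common term is removed, and that term is $o(1/\kappa)$. Hence $\E X_I(X_I-1)\to(\int_Ie^{-t}\,dt)^2$. By the inequalities of Markov and Chebyshev,
\begin{equation}\label{eq:tight}
\Prob(\kappa|h_u-b_n|>t)\le2e^{-t}+o(1)\quad\text{for fixed }t>0.
\end{equation}
For $0<\delta<1$, choose $O_t(1/\delta)$ intervals of length $2\delta$ so that any two points of $[-t-1,t]$ at distance at most $\delta$ lie in a common one. Each has $\Prob(X_I\ge2)\le O_t(\delta^2)+o(1)$. So some $i\ne u$ has $h_i\ge h_u-\delta/\kappa$ with probability at most $2e^{-t}+O_t(\delta)+o(1)$. Letting $\delta\to0$ and then $t\to\infty$ proves (a).

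For (b), we use \eqref{eq:tight} to write
\[
\Prob(\mathcal E_u)\le2e^{-t}+o(1)+\sum_v\Prob\big(\mathcal E_v,\ \kappa|h_v-b_n|\le t\big).
\]
The sum is at most $\E X_{[-t,t]}\cdot o(1)=o(1)$, and $t$ is arbitrary.
\end{proof}

\begin{lemma}\label{lem:gap}
Whp, $\mu=\lambda_{\max}(H)$ satisfies $\mu=(1+o(1))\kappa$ and $\lambda_{\max}(H^{(u)})\le\mu-\kappa^{-2}$.
\end{lemma}

\begin{proof}
We claim that whp, for all $i,i'\in V$,
\begin{equation}\label{eq:gram}
\Big|\sum_jW_{ij}W_{i'j}-\delta_{ii'}\Big|\le\sigma^{-1/2},\qquad
\Big|\sum_jh_j^2W_{ij}W_{i'j}\Big|\le10\,\delta_{ii'}+\sigma^{-1/2}.
\end{equation}
Only $j\notin\{i,i'\}$ contribute. The terms of the first sum are independent and bounded by $\sigma^{-2}$, with total mean $(1-1/n)\delta_{ii'}$ and total variance at most $\sigma^{-2}$. By Bernstein's inequality, the first bound fails with probability at most $2e^{-c\sigma}$, for an absolute constant $c>0$.

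In the second sum, replace $h_j$ by $h'_j=-\sum_{l\ne i,i'}W_{jl}$. On the event that $\|W\|\le3$ and $\max|h_j|\le2\kappa$, this changes the sum by $O(\kappa/\sigma)$. On the same event, $\max|h'_j|\le3\kappa$ and $\sum h_j'^2\le10n$, because $h=-W\bone$. The vector $h'$ is independent of rows $i$ and $i'$. Given any $h'$ with these two bounds, the new sum has mean in $[0,10\delta_{ii'}]$, and Bernstein's inequality shows that it deviates by $\sigma^{-1/2}/2$ with probability at most $2e^{-c\sigma/\kappa^4}$. A union bound proves \eqref{eq:gram}.

Let $\delta=\varepsilon/20$ and $T=\{i: h_i>(1-\delta)\kappa\}$. Whp $u\in T$, and $|T|\le n^{2\delta}$ by \eqref{eq:tail} and Markov's inequality. Thus $|T|\sigma^{-1/2}=o(\kappa^{-2})$, and every $f$ supported on $T$ satisfies
\begin{equation}\label{eq:T}
\big|\|Wf\|^2-\|f\|^2\big|\le\frac{\|f\|^2}{\kappa^2},\qquad
\sum_jh_j^2(Wf)_j^2\le11\|f\|^2,\qquad
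|\langle Wf,f\rangle|\le\frac{\|f\|^2}{\kappa^2}.
\end{equation}
In particular, $w=W\bone_{\{u\}}$ has $\|w\|^2=1+O(\kappa^{-2})$ and $\langle Hw,w\rangle=O(1)$. The Rayleigh quotient of $\bone_{\{u\}}+w/h_u$ gives
\begin{equation}\label{eq:lower}
h_u+3\ \ge\ \mu\ \ge\ \frac{h_u+2\|w\|^2/h_u+O(\kappa^{-2})}{1+\|w\|^2/h_u^2}=h_u+\frac1{h_u}+O(\kappa^{-2}).
\end{equation}

Now put $\nu=h_u+1/h_u-\kappa^{-3/2}/2$. For $j\notin T$ we have $\nu-3-h_j\ge\delta\kappa/2$, and hence
\[
\frac1{\nu-3-h_j}=\frac1{h_u}+O\Big(\frac{1+h_j^2}{\kappa^2}\Big).
\]
Let $f$ be supported on $T\setminus\{u\}$ and $g$ on $V\setminus T$. By Lemma~\ref{lem:degree}(a) and \eqref{eq:T},
\[
\langle(H-\nu)f,f\rangle\le\Big(-\frac1{h_u}-\frac{\kappa^{-3/2}}2+\kappa^{-2}\Big)\|f\|^2,
\]
while completing the square gives
\begin{align*}
2\langle Hf,g\rangle+\langle(H-\nu)g,g\rangle
&\le\sum_{j\notin T}\big(2(Wf)_jg_j-(\nu-3-h_j)g_j^2\big)\\
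&\le\sum_{j\notin T}\frac{(Wf)_j^2}{\nu-3-h_j}\le\Big(\frac1{h_u}+O(\kappa^{-2})\Big)\|f\|^2 .
\end{align*}
The sum of the two bounds is nonpositive for large $n$. Thus $\lambda_{\max}(H^{(u)})\le\nu$, and comparison with \eqref{eq:lower} finishes the proof.
\end{proof}

Fix $r\ge1$ and $\eta\in\{\pm1\}$. We call $x\in\R^V$ \emph{$\eta$-admissible at $v$} if its restriction $y$ to $V\setminus\{v\}$ satisfies
\begin{equation}\label{eq:adm}
\Big\|y-\sum_{m=0}^{r}\mu^{-m-1}H_v^mw_v\Big\|\le\kappa^{-r-3/2}
\quad\text{for some $\mu$ with }\kappa/2\le\eta\mu\le2\kappa .
\end{equation}
The sign $\eta=-1$ will serve to treat $p>1/2$ by complementation.

\begin{lemma}\label{lem:series}
For fixed $r$, whp the Fiedler vector is unique up to scaling, and it has a nonzero multiple that is $1$-admissible at $u$.
\end{lemma}

\begin{proof}
We first show that, for each fixed $m\ge1$,
\begin{equation}\label{eq:powers}
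\|H_u^mw_u\|\le\kappa^{1/4}\quad\text{whp}.
\end{equation}
For fixed $v$, let $\Sigma=\E\big[H_v^{2m};\ \|W^{(v)}\|\le3\big]$. This matrix commutes with all permutation matrices and annihilates $\bone$, so $\|\Sigma\|=\tr\Sigma/(n-2)$. The diagonal entries of $H_v$ are normalized binomial variables and have bounded moments. The triangle inequality for the Schatten $2m$-norm therefore gives
\[
\tr\Sigma\le4^m\Big(9^mn+\sum_j\E\,(H_v)_{jj}^{2m}\Big)=O(n).
\]
Since $H_v$ is independent of $w_v$, Markov's inequality bounds the conditional probability of the event $\{\|W^{(v)}\|\le3,\ \|w_v\|\le3,\ \|H_v^mw_v\|>\kappa^{1/4}\}$ by $O(\kappa^{-1/2})$. Now \eqref{eq:powers} follows from Lemma~\ref{lem:degree}(b).

Write $S=H^{(u)}$. By Lemma~\ref{lem:gap}, no eigenvector for $\mu=\lambda_{\max}(H)$ vanishes at $u$, so $\mu$ is simple. Normalize the eigenvector by $x_u=1$. Then $(\mu-S)y=w_u$, and so
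\[
y=\sum_{m=0}^{r+3}\mu^{-m-1}S^mw_u+\mu^{-r-4}(\mu-S)^{-1}S^{r+4}w_u .
\]
We have $\|S-H_u\|\le1/\sigma$ and $\|S\|=O(\kappa)$, so $\|S^mw_u-H_u^mw_u\|=O(\kappa^m/\sigma)$. Also $\|(\mu-S)^{-1}\|\le\kappa^2$. By \eqref{eq:powers}, the remainder and the terms with $m>r$ have norm $O(\kappa^{-r-7/4})$.
\end{proof}

We next describe the entries of an admissible vector. \emph{From here through Lemma~\ref{lem:cut}, $p\le1/2$ has type $(r,\theta)$, the vertex $v$ is fixed, and we condition on a value of $w_v$ with $|h_v|\le2\kappa$.} Since the sequence of these values is arbitrary, the conclusions are uniform in it. We have $d=np$, $\deg(v)\sim d$ and $\|w_v\|\to1$. As $G-v$ is unaffected by the conditioning, whp all degrees are $(1+o(1))d$, $\|H_v\|=O(\kappa)$ and $\|W\|\le5$.

Grow a breadth-first search tree from $v$ to depth $r-1$. That is, process the vertices of depth less than $r-1$ one at a time, examining only their pairs with undiscovered vertices. Let $B$ be the vertex set of the tree, let $\Gamma_l$ be the set of vertices at distance $l$ from $v$, and put
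\[
\Gamma=\Gamma_{r-1},\qquad U=V\setminus B,\qquad \beta=\sqrt{d^r/n}.
\]
For $r=1$ we simply have $B=\Gamma=\{v\}$. Every edge between $U$ and $B$ ends in $\Gamma$. Given the tree, the unexamined pairs are still independent edges of probability $p$.

The degree bound gives $|B|=O(d^{r-1})=O(1/p)=o(n)$ whp. A binomial variable of bounded mean exceeds $\log n$ with probability $o(1/n)$. Hence, whp,
\begin{equation}\label{eq:log}
\text{every vertex is joined to $B$ by at most $\log n$ edges outside the tree.}
\end{equation}
Consequently every processed vertex has $(1+o(1))d$ children, and $|\Gamma|\sim d^{r-1}$.

Let $\widetilde G$ be obtained from $G-v$ by deleting the non-tree edges inside $B$, and let
\[
M=\frac{(n-1)pI-L(\widetilde G)}{\sigma}.
\]
For $j\in B$, let $t_j$ be the sum of $M_{ll}$ over the vertices $l\neq v$ on the tree path from $v$ to $j$, including $j$; thus $t_v=0$. For $i\in U$, define
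\[
N_i=\sum_{j\in\Gamma}A_{ij},\qquad c_i=\sum_{j\in\Gamma}A_{ij}t_j,\qquad
Z_i=\frac1\beta\Big(c_i+\sum_{j\in U}W_{ij}(N_j-N_i)\Big).
\]
We will see that, up to $o(n)$ exceptions, the median cut is decided by the integers $N_i$, with ties broken by the $Z_i$.

\begin{lemma}\label{lem:law}
Let $N$ and $k$ be as in \eqref{eq:median}.
\begin{enumerate}
\item[(a)] For each integer $m\ge1$, $(n\beta^2)^{-1}\sum_{i\in U}|N_i-k|^m\to\alpha_m$, where $\alpha_m=\E|N-k|^m/\theta$ if $\theta>0$, and $\alpha_m=1$ if $\theta=0$. In particular, $\sum_{i\in U}N_i^2=O(n\beta^2)$ whp.
\item[(b)] The empirical distribution of $(N_i,c_i)_{i\in U}$ tends to the law of $(N,\sqrt{(r-1)N}\,g)$, where $g$ is standard normal and independent of $N$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $r=1$, then $k=0$, $c_i=0$ and $N_i=A_{iv}$, and both claims follow from $\deg(v)\sim n\beta^2$. Let $r\ge2$, so that $p\to0$ and $\sigma^2\sim d$. Given the tree, the $N_i$ are independent $\Bin(|\Gamma|,p)$ variables of mean $(1+o(1))\beta^2$. Therefore $\E|N_i-k|^m=(\alpha_m+o(1))\beta^2$ for all $m$; note that $k=0$ when $\theta=0$. The quantity in (a) has conditional variance $O(1/(n\beta^2))=O(d^{-r})$, which proves (a).

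We show by induction on $l\le r-1$ that the empirical distribution of $(t_j)_{j\in\Gamma_l}$ tends to $\cN(0,l)$. This is trivial for $l=0$. For $l\ge1$ and $j\in\Gamma_l$, let $D_j$ be the number of children of $j$, or its number of neighbors in $U$ if $l=r-1$. If $j^-$ is the parent of $j$, then
\[
t_j=t_{j^-}+\frac{d-D_j+O(1)}{\sigma}.
\]
All parents have $(1+o(1))d$ children, so the empirical distribution of $(t_{j^-})_{j\in\Gamma_l}$ tends to $\cN(0,l-1)$. These numbers are determined by the tree up to depth $l$. Reveal the $D_j$ in the order of the search. Given the past, $D_j$ is binomial, and its number of trials is at least $n-|B|$. Add independent trials until there are $n$. This gives variables $D'_j$ that are independent $\Bin(n,p)$ given the tree up to depth $l$, and $\max_j|D'_j-D_j|\le\log n$ whp, as in \eqref{eq:log}. The central limit theorem for $(d-D'_j)/\sigma$ and the law of large numbers complete the induction.

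Finally, fix the tree and distinct $i,i'\in U$. Disregarding the edges from $i$ and $i'$ to $\Gamma$ changes each $t_j$ by at most $2/\sigma$, and makes the $t_j$ independent of those edges. Given $N_i$ and $N_{i'}$, the neighborhoods of $i$ and $i'$ in $\Gamma$ are independent uniform subsets of these sizes. So $(N_i,c_i)$ and $(N_{i'},c_{i'})$ converge jointly to two independent copies of the law in (b). The vertices of $U$ are exchangeable given the tree, and Chebyshev's inequality gives (b).
\end{proof}

\begin{lemma}\label{lem:entries}
Whp, every $x$ and $\mu$ satisfying \eqref{eq:adm} also satisfy
\[
(\sigma\mu)^rx_i=C+N_i+\frac{\beta}{\mu}(Z_i+R_i),\qquad i\in U,
\]
where $C$ does not depend on $i$, and $\sum_{i\in U}R_i^2=O(n/\kappa)$ uniformly in $x$ and $\mu$.
\end{lemma}

\begin{proof}
Put $\widetilde H=M-pJ/\sigma$. By \eqref{eq:log}, $\|\widetilde H-H_v\|\le2\log n/\sigma$, so we may replace $H_v$ by $\widetilde H$ in \eqref{eq:adm} at the cost of doubling the error. Both $M$ and $\widetilde H$ preserve the span of $\bone$, and they induce the same map modulo this span. Since $w_v=(\bone_{\Gamma_1}-p\bone)/\sigma$, the vector $\widetilde H^mw_v$ equals $M^m\bone_{\Gamma_1}/\sigma$ plus a constant vector.

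The entry $(M^m\bone_{\Gamma_1})_i$ is a sum over walks of $m$ steps from $\Gamma_1$ to $i$. A step along an edge of $\widetilde G$ has weight $1/\sigma$, and a step that stays at $j$ has weight $M_{jj}$. Reaching $U$ takes at least $r-1$ steps, and a walk that takes exactly $r-1$ must run down the tree. Hence, for $i\in U$,
\[
\sigma^{r-1}(M^m\bone_{\Gamma_1})_i=
\begin{cases}
0,&m<r-1,\\
N_i,&m=r-1,\\
\sum_{j\in U}M_{ij}N_j+c_i,&m=r.
\end{cases}
\]
In the last line, the sum accounts for the walks that are in $U$ after $r-1$ steps. Any other walk has $r\ge2$ and is then at a neighbor $j\in\Gamma$ of $i$. It has had one step to spare, so it has followed the tree path to $j$ and stayed put once. These walks contribute $c_i$.

From the definitions of $M$ and $W$,
\[
\sum_{j\in U}M_{ij}N_j-\sum_{j\in U}W_{ij}(N_j-N_i)
=\frac p\sigma\sum_{j\in U}N_j+\frac{N_i}{\sigma}\Big((|B|-1)p-\sum_{j\in B\setminus\{v\}}A_{ij}\Big).
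\]
The first term on the right is constant in $i$. The second is $O(N_i\log n/\sigma)$, so by Lemma~\ref{lem:law}(a) it contributes $O(\sqrt n\log n/\sigma)$ to $\|R\|$. Since $\sigma^r\le\beta\sqrt n$, the error in \eqref{eq:adm} contributes
$O(\sigma^r\kappa^{r+1}\beta^{-1}\kappa^{-r-3/2})=O(\sqrt{n/\kappa})$.
\end{proof}

The median falls in the class $K=\{i\in U: N_i=k\}$. The main observation is that, for $i\in K$, the edges inside $K$ drop out of $Z_i$, because they are multiplied by $N_j-N_i=0$. Once the edges meeting $B$ are known, the vertices of $K$ therefore receive independent scores. To use this, put
\[
\tau^2=\alpha_2+\frac{(r-1)k}{\theta},
\]
with the last term read as $0$ if $\theta=0$, and define
\[
s^*_i=\begin{cases}
\sgn(N_i-k),&i\in U\setminus K,\\
\sgn(\eta Z_i-\tau z),&i\in K,\\
0,&i\in B.
\end{cases}
\]

\begin{lemma}\label{lem:cut}
Whp, uniformly over all median cuts $s$ of vectors that are $\eta$-admissible at $v$, one of $\pm s$ agrees with $s^*$ outside $o(n)$ vertices, and $Q(s)=\eta\,\gamma(r,\theta)+o(1)$.
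\end{lemma}

\begin{proof}
Let $\cF$ be generated by the edges meeting $B$. It determines $U$, $K$ and all $N_i$ and $c_i$, and the pairs inside $U$ remain independent edges. Put $a_j=(N_j-k)/\beta$, and for $i\in K$ let
\[
X_i=\sum_{j\in U\setminus K}W_{ij}a_j,\qquad Y_i=\sum_{j\in U\setminus K}W_{ij}\sgn(a_j),
\]
so that $Z_i=c_i/\beta+X_i$. Given $\cF$, the pairs $(X_i,Y_i)$ are independent, identically distributed and centered. By Lemma~\ref{lem:law}, $|K|/n\to\rho$, and their covariance matrix tends to
\[
\begin{pmatrix}\alpha_2&\sqrt\theta\,\alpha_1\\ \sqrt\theta\,\alpha_1&1-\rho\end{pmatrix}.
\]
Since $\E|W_{ij}|^3\le1/(n\sigma)$, the third absolute moments of the summands add up to at most
\[
\frac1{n\sigma}\sum_{j\in U}(|a_j|^3+1)=O\Big(\frac1{\sigma\beta}\Big).
\]
This tends to zero, because $\sigma^2\beta^2\ge d^{r+1}/(2n)$. Apply Lyapunov's central limit theorem, the law of large numbers and Lemma~\ref{lem:law}(b), noting that $c_i=0$ on $K$ if $k=0$. It follows that the empirical distribution of $(Z_i,Y_i)_{i\in K}$ tends to that of a centered Gaussian pair $(Z,Y)$ with
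\begin{equation}\label{eq:ZY}
\E Z^2=\tau^2>0,\qquad \E ZY=\sqrt\theta\,\alpha_1 .
\end{equation}

We now identify the cut. By Lemma~\ref{lem:entries}, the numbers
\[
\zeta_i=\frac{|\mu|}{\beta}(N_i-k)+\eta(Z_i+R_i),\qquad i\in U,
\]
are the images of the $x_i$ under an affine map of nonzero slope. If the slope is negative, we replace $s$ by $-s$, which does not change $Q(s)$. The empirical distribution of $(Z_i)_{i\in U}$ is tight. Indeed, this holds for $c_i/\beta$ by Lemma~\ref{lem:law}(b), since for $\theta=0$ all but $o(n)$ of the $c_i$ vanish. For the other term,
\[
\E\Big[\sum_{i\in U}\Big(\sum_{j\in U}W_{ij}(N_j-N_i)\Big)^2\ \Big|\ \cF\Big]\le4\sum_{i\in U}N_i^2=O(n\beta^2).
\]
Moreover, $|\mu|/\beta\to\infty$ and $\sum R_i^2=o(n)$. So the empirical distribution of the $\zeta_i$ tends to $-\infty$ on $\{N_i<k\}$, to $+\infty$ on $\{N_i>k\}$, and to $\cN(0,\tau^2)$ on $K$, where a class of size $o(n)$ is disregarded.

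Fix $t<\tau z$. By \eqref{eq:median}, the proportion of vertices with $\zeta_i\le t$ tends to a limit below $1/2$, so all of them have $s_i=-1$. Letting $t\uparrow\tau z$, we see that $s_i=-1$ for all but $o(n)$ of the vertices with $s_i^*=-1$. By \eqref{eq:median}, there are $n/2+o(n)$ such vertices, and $s^*_i=0$ for only $o(n)$ vertices. Since $s$ is a bisection, it agrees with $s^*$ outside $o(n)$ vertices. This argument includes the case $z=\infty$.

By \eqref{eq:stable}, it remains to evaluate
\[
nQ(s^*)=\sum_{i\in K}s_i^*Y_i+\sum_{\{i,j\}\subset K}W_{ij}s_i^*s_j^*+\sum_{\{i,j\}\subset U\setminus K}W_{ij}s_i^*s_j^* .
\]
The vector $s^*$ is determined by $\cF$ and the edges between $K$ and $U\setminus K$. Given these, the last two sums are centered and have variance at most $n$, so they are $o(n)$. In the first sum, the bound $\E[Y_i^2\mid\cF]\le1$ provides uniform integrability, and we obtain
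\[
Q(s^*)\to\rho\,\E\big[Y\sgn(\eta Z-\tau z)\big].
\]
By \eqref{eq:ZY}, $\E[Y\mid Z]=\sqrt\theta\,\alpha_1Z/\tau^2$. Also $\E[Z\sgn(\eta Z-\tau z)]=2\eta\tau\phi(z)$. The limit is therefore $2\eta\rho\,\phi(z)\sqrt\theta\,\alpha_1/\tau=\eta\,\gamma(r,\theta)$.
\end{proof}

We return to the unconditioned graph. The optimal bisection is handled by the usual universality argument for spin glasses \cite{CH,Chatterjee}, and the lower bound on $P_*$ by the eigenvector rounding of \cite{ALR}.

\begin{lemma}\label{lem:opt}
Under \eqref{eq:range}, the maximum of $Q$ over all bisections tends to $P_*$. Moreover, $P_*\ge2/\pi$.
\end{lemma}

\begin{proof}
The maximum is $(1/n)$-Lipschitz in each $W_{ij}$, $i<j$, so its variance is $O(1/n)$ by the Efron--Stein inequality. It lies within $(\log2)/t$ of
\[
f=\frac1{tn}\log\sum_se^{tnQ(s)},
\]
where the sum is over bisections and $t>0$. The third derivative of $f$ in each entry is $O(t^2/n)$. Replace the entries one at a time by independent $\cN(0,1/n)$ variables. The first two moments agree and the third absolute moments are $O(1/(n\sigma))$, so by Taylor's theorem $\E f$ changes by $O(t^2/\sigma)$ in total. Taking $t=\sigma^{1/3}$, we may assume that $W$ is Gaussian.

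By sign symmetry, a randomly chosen maximizer of $Q$ over all of $\{\pm1\}^n$ is then uniformly distributed. It can be turned into a bisection by changing $O(\sqrt n)$ signs in expectation. By \eqref{eq:stable} and $\E\|W\|^2=O(1)$, this changes the expected value by $o(1)$. The first claim now follows from \eqref{eq:parisi}.

For the second, add an independent $\cN(0,2/n)$ diagonal to $W$. This leaves the expected maximum unchanged and makes the law of $W$ orthogonally invariant. Let $\lambda$ be the largest eigenvalue, $g$ a unit eigenvector for it, and $s=\sgn(g)$. Then
\[
\E\langle Ws,s\rangle=\E\Big[\lambda\langle s,g\rangle^2+\big(n-\langle s,g\rangle^2\big)\frac{\tr W-\lambda}{n-1}\Big]=\Big(\frac4\pi+o(1)\Big)n,
\]
since $\E\lambda\to2$ and $g$ is, up to sign, uniform on the sphere and independent of the spectrum.
\end{proof}

Combining the lemmas gives our main result.

\begin{theorem}\label{thm:main}
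Let $G=G(n,p)$ with $d=n\min\{p,1-p\}\ge n^\varepsilon$ for a fixed $\varepsilon>0$, and let $\sigma=\sqrt{np(1-p)}$. In each case below, whp the conclusion holds for every spectral bisection $s$ and every optimal bisection $s_{\rm opt}$.
\begin{enumerate}
\item[(a)] If $p$ has type $(r,\theta)$, then
\begin{align*}
\cut(s)&=\frac{|E|}2-\big(\gamma(r,\theta)+o(1)\big)\frac{n\sigma}{2},\\
\cut(s)-\cut(s_{\rm opt})&=\big(P_*-\gamma(r,\theta)+o(1)\big)\frac{n\sigma}2 .
\end{align*}
The constant $\gamma(r,\theta)$ of \eqref{eq:gamma} vanishes exactly when $\theta=0$ or $\Prob(N\le k)=1/2$. In particular, it vanishes if $d^j/n$ tends to $0$ or $\infty$ for every integer $j\ge1$.
\item[(b)] If $p=1/2$, then one side of $s$ differs in $o(n)$ vertices from the neighborhood of the vertex of minimum degree, and
\[
\cut(s)-\cut(s_{\rm opt})=\Big(\frac{P_*}4+o(1)\Big)n^{3/2}.
\]
\item[(c)] Whether or not $p$ has a type,
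\[
\frac{|E|}2-\cut(s)<\frac12\Big(\frac{|E|}2-\cut(s_{\rm opt})\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), we may treat the indices $n$ with $p\le1/2$ and with $p>1/2$ separately. By Lemma~\ref{lem:series}, whp one of $\pm s$ is a median cut of a vector $x$ that is $1$-admissible at $u$.

Suppose that $p\le1/2$, and fix $\delta>0$. Let $\mathcal E_v$ be the event that some vector that is $1$-admissible at $v$ has a median cut $s'$ with $|Q(s')-\gamma(r,\theta)|>\delta$. Lemmas~\ref{lem:cut} and~\ref{lem:degree}(b) give $\Prob(\mathcal E_u)\to0$. Hence $Q(s)\to\gamma(r,\theta)$.

Suppose that $p>1/2$. The complement of $G$ is distributed as $G(n,1-p)$ and has the same type. Passing to it changes the signs of $W$, $h_v$, $w_v$, $H_v$ and $Q$. Replacing $\mu$ by $-\mu$ in \eqref{eq:adm}, we see that $x$ is $(-1)$-admissible at $u$ for the complement. The same two lemmas, with $\eta=-1$ in Lemma~\ref{lem:cut}, give $-Q(s)\to-\gamma(r,\theta)$.

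In both cases, the formulas in (a) follow from \eqref{eq:cut} and Lemma~\ref{lem:opt}. For $\theta>0$, the expression \eqref{eq:gamma} vanishes exactly when $z=\infty$, that is, when $\Prob(N\le k)=1/2$.

If $p=1/2$, then $r=1$, $k=0$, $z=\infty$ and $\sigma=\sqrt n/2$. The vector $s^*$ equals $1$ on the neighbors of $v$ and $-1$ on the rest of $U$. So (b) follows from (a) and from the first assertion of Lemma~\ref{lem:cut}, transferred to $v=u$ by Lemma~\ref{lem:degree}(b).

For (c), it suffices to consider subsequences with a type. By the Cauchy--Schwarz inequality, $\E|N-k|\le\sqrt{(1-\rho)\,\E(N-k)^2}$. Therefore
\[
\gamma(r,\theta)\le\frac{2\rho\sqrt{1-\rho}}{\sqrt{2\pi}}\le\sqrt{\frac8{27\pi}}<\frac1\pi\le\frac{P_*}2,
\]
where the last step is Lemma~\ref{lem:opt}. Together with (a), this proves (c).
\end{proof}

The theorem concerns the combinatorial Laplacian only, and it makes no claim when $d=n^{o(1)}$. Our expansion is in powers of $1/\sqrt{\log n}$, so the limits may be approached slowly.

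\end{document}
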